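# Instance-Optimal Learning of Commodity Taxes with Unobserved Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner repeatedly taxes $k$ goods, observes what consumers buy, and aims to maximise revenue plus a multiple of consumer surplus. Surplus is never observed, so comparing two good policies may require trying poor policies between them. Cesa-Bianchi, Colomboni and Kasy found the worst-case regret for one good and left the model with several goods unanalysed. For independent consumers and any fixed $k$, we determine the regret economy by economy. It is governed by packings of the near-optimal policies in a path metric whose length element is the square root of the welfare gap. A phased elimination algorithm attains this bound up to logarithmic factors, even for discontinuous demand. A matching local lower bound holds at every regular economy where the bound exceeds a constant multiple of $\sqrt T$. Consequently, the minimax regret is $\widetilde\Theta(T^{\max\{2/3,(d+1)/(d+2)\}})$ under near-optimality dimension $d$, and $\widetilde\Theta(\sqrt{NT}+N^{(1/3-1/k)_+}T^{2/3})$ when welfare has $N\le T^{k/(k+2)}$ sharp peaks.

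## 1 Introduction

Sequential decision-making usually assumes that the learner observes its objective, at least with noise. In public policy this assumption often fails. A government sees the revenue from a tax but not the utility that households lose. A transport authority sees ticket sales but not what the journeys were worth to passengers.

Economic theory supplies an indirect measurement: the difference in consumer surplus between two policies is the integral of demand along any path joining them. This makes learning possible, but at a price. To choose between two promising policies, the planner must measure demand at intermediate ones, which it may already know to be poor.

With several goods there are many possible paths, and one measurement can serve many comparisons. The price of the missing signal therefore depends on the whole shape of the welfare function. This article identifies that price and gives an algorithm which pays it without knowing the shape in advance.

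### 1.1 Welfare Maximisation and $\mathcal X$-armed Bandits

Cesa-Bianchi et al. (2025) introduced the problem. For one good with binary demand, they show that the minimax regret is $\widetilde\Theta(T^{2/3})$, and that $\widetilde O(\sqrt T)$ is attainable when expected welfare is known to be concave. They sketch an extension to commodity taxation with $k$ goods, without a regret analysis. This leaves open which economies are hard to learn, and how much of their difficulty is due to unobserved surplus.

When rewards are observed, the corresponding question is answered by the zooming and near-optimality dimensions of $\mathcal X$-armed bandits (Kleinberg et al., 2008; Bubeck et al., 2011). Lower bounds around a given reward function appear in Wang et al. (2018) and Shekhar and Javidi (2022). These results depend on the size of the near-optimal set. Here its arrangement matters too, much as local and global observability lead to different rates in partial monitoring (Bartók et al., 2014).

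The closest multidimensional results concern contract design. Improving on Zhu et al. (2023), Ai et al. (2026) obtain the worst-case rate $\widetilde\Theta(T^{m/(m+1)})$ for $m$ outcomes. They place coordinates on the graph of the monotone response and track each coordinate by stochastic approximation. We use this device, with the parametrisation of Minty (1962), to handle discontinuous demand. In their model the principal observes its own profit, so comparisons along paths do not arise.

We borrow three further techniques. Dividing each elimination phase into local and global exploration is due to Shi et al. (2021) for personalised federated bandits, and to Arabzadeh et al. (2024) on hierarchical partitions. Discounting prices to protect revenue from small errors is standard in algorithmic pricing (Chawla et al., 2007). Estimating differences along nested nets is a form of algorithmic chaining (Cesa-Bianchi et al., 2017).

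### 1.2 Main Contributions

1. We define a complexity $\Psi_T$ for each economy. We give an algorithm, `PLE`, whose regret is $O(\Psi_T\log^4T)$ in every economy (Theorem 3.7).
2. We prove a matching local lower bound at every regular mean demand for which $\Psi_T$ exceeds a constant multiple of $\sqrt T$ (Theorem 3.11).
3. We derive the minimax rates under a given near-optimality dimension and under a given number of peaks (Corollary 4.1). The cost of unobserved surplus grows polynomially with the number of peaks exactly when $k>3$.

## 2 Preliminaries

This section sets out the model and the search space. We write $|\cdot|$ for the Euclidean norm or the size of a set. A set is *$s$-separated* if its pairwise Euclidean distances are at least $s$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on $k$. The horizon is $T\ge3$.

### 2.1 Problem Formulation

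**Consumers.** Taxes lie in $\mathcal X=[0,1]^k$. A consumer has a compact set of bundles in $[0,1]^k$ and a continuous utility $u$, net of producer prices. Facing tax $x$, the consumer buys a bundle $y(x)$ that maximises $u(y)-\langle x,y\rangle$. Let $v(x)$ be this maximum minus its value at $x=0$. An *economy* $\nu$ is a distribution over consumers, with jointly measurable choices $y(x)$.

In round $t$ the planner posts $x_t\in\mathcal X$. An independent consumer is drawn from $\nu$, and the planner observes only the purchased bundle $y_t$.

**Demand and surplus.** Let $G(x)=\mathbb E\,y(x)$ and $V(x)=\mathbb E\,v(x)$. A consumer can keep the same bundle when the tax changes, so
$$V(x')\ge V(x)-\langle G(x),x'-x\rangle\qquad(x,x'\in\mathcal X).\tag{1}$$
Thus $V$ is convex, $\sqrt k$-Lipschitz and non-increasing in each coordinate. Restricting (1) to a segment identifies the derivative of $V$ almost everywhere on it, which gives
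$$V(x')-V(x)=-\int_0^1\langle G(x+\theta(x'-x)),x'-x\rangle\,d\theta.\tag{2}$$

**Welfare.** For a known weight $\lambda\in[0,1]$, the objective is
$$W(x)=\langle x,G(x)\rangle+\lambda V(x).$$

### 2.2 Performance Measure

Let $W^*=\sup_{\mathcal X}W$ and $\Delta=W^*-W$, so that $0\le\Delta\le2k$. The regret of a policy is
$$R_T(\nu)=\mathbb E\sum_{t=1}^T\Delta(x_t).$$

### 2.3 Hierarchical Partitioning of the Demand Graph

Since $W$ may be discontinuous, we search over $\mathcal Z=[-1,1]^k$, which parametrises the graph of demand. Define
$$p(z)=\arg\min_{x\in\mathcal X}\Big\{V(x)+\tfrac12|x-z|^2\Big\},\qquad g(z)=p(z)-z,$$
$$F(z)=\langle p(z),g(z)\rangle+\lambda V(p(z)).$$
The point $p(z)$ is characterised by the optimality condition
$$B_z(x):=V(x)-V(p(z))+\langle g(z),x-p(z)\rangle\ge0\qquad(x\in\mathcal X).\tag{3}$$
By (1), $p(x-G(x))=x$, and hence $F(x-G(x))=W(x)$.

Adding (3) for $z$ and $z'$ gives $\langle g(z)-g(z'),p(z)-p(z')\rangle\le0$. Since $z=p(z)-g(z)$, both $p$ and $g$ are $1$-Lipschitz. As $|p|\le\sqrt k$ and $|g|\le2\sqrt k$, the function $F$ is $4\sqrt k$-Lipschitz.

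The suboptimality of $x$ in the problem defining $p(z)$ is the convex function
$$E_z(x)=B_z(x)+\tfrac12|x-p(z)|^2.$$

A *cell* of depth $h$ is a closed cube obtained by halving all sides of $\mathcal Z$ a total of $h$ times. Such a cell $Q$ has centre $z_Q$, half-side $r_Q=r_h=2^{-h}$, and $2^k$ children.

### 2.4 Assumptions

The upper bound needs no further assumption. The lower bound uses the following one.

**Assumption 2.1 (Regular Demand).** For $a\in(0,1/4]$, the demand $G=-\nabla V$ is *$a$-regular* if:

- $|G(x)-G(x')|\le|x-x'|/a$ and $\langle G(x)-G(x'),x-x'\rangle\le-a|x-x'|^2$ for all $x,x'$;
- $G$ takes values in $[a,1-a]^k$;
- $\Delta\ge a$ on the boundary of $\mathcal X$.

**Remark 2.2.** Regularity does not require welfare to be concave or differentiable. The optimal taxes may form a finite set, a plateau or a fractal, as Section 4 shows.

## 3 Algorithm and Analysis

A short calculation motivates the design. Suppose that we estimate a surplus difference along a path, taking $n(s)$ samples per unit length. The variance is of order $\int ds/n(s)$ and the regret is $\int n(s)\Delta\,ds$. By Cauchy–Schwarz, the least possible product is $(\int\sqrt\Delta\,ds)^2$. The planner should therefore use paths that are short for the length element $\sqrt\Delta\,ds$, a metric known in spectral theory through Agmon (1982).

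The gap is unknown, but the depth at which a cell is eliminated reveals its gap up to a constant factor. Our algorithm keeps the eliminated cells and routes its comparisons through them.

### 3.1 The `PLE` Algorithm

Path-Linked Elimination (`PLE`) uses the following routine to approximate $p(z)$.

> **Algorithm 1: `Track`$(z,h)$**
>
> Set $n_h=\lceil10k\log T/r_h^2\rceil$ and $\bar y_0=0$.
>
> For $t=1,\dots,n_h$, post the Euclidean projection $x_t$ of $z+\bar y_{t-1}$ onto $\mathcal X$. Observe $y_t$ and let $\bar y_t$ be the mean of $y_1,\dots,y_t$.
>
> Return the mean of $x_1,\dots,x_{n_h}$.

**Leaves.** Phase $h$ has a set $\mathcal A_h$ of active cells of depth $h$. These cells and all previously eliminated cells are the *leaves*, which tile $\mathcal Z$. Two intersecting leaves $Q,Q'$ are joined by an edge $e$ of length $r_e^{3/2}$, where $r_e=\max\{r_Q,r_{Q'}\}$. Let $\ell_h$ be the shortest-path distance in this graph.

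**Links.** Put $\mathcal N_0=\mathcal A_h$. Let $\mathcal N_j$ be a maximal subset of $\mathcal N_{j-1}$ with pairwise $\ell_h$-distances at least $2^jr_h^{3/2}$. Stop at the first $J$ for which $\mathcal N_J$ is a single cell $Q_0$.

For each $Q\in\mathcal N_{j-1}\setminus\mathcal N_j$, choose a shortest path from $\mathcal N_j$ to $Q$. We call it a *link* of level $j$. Its length is less than $2^jr_h^{3/2}$. Every active cell is reached from $Q_0$ by a chain of at most $J$ links.

> **Algorithm 2: `PLE`$(T,\lambda)$**
>
> Let $\mathcal A_1$ contain all cells of depth one. To *commit* is to post the most recent anchor, or $0$ if there is none, in all remaining rounds. For $h=1,2,\dots$, until the horizon is reached:
>
> 1. **Local exploration.** If fewer than $|\mathcal A_h|n_h$ rounds remain, commit. Otherwise, for each $Q\in\mathcal A_h$, compute $\hat x_Q=$ `Track`$(z_Q,h)$ and store the *anchor* $x_Q=(1-r_h)\hat x_Q$.
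> 2. **Planning.** Build the links. To each edge $e$ of a link of length $\ell$, assign
> $$n_e=\big\lceil36k^2J\lambda^2\,\ell\sqrt{r_e}\,\log T/r_h^2\big\rceil$$
> samples. Let $K_h=\sum_{\text{links}}\sum_e n_er_e$. If $K_h>r_hT$, commit.
> 3. **Global exploration.** For each link and each of its edges $e=(Q,Q')$, post $n_e$ independent uniform points of the segment $[x_Q,x_{Q'}]$ and average $-\langle y_t,x_{Q'}-x_Q\rangle$. For active $Q$, let $\hat V(Q)$ be the sum of these averages along the chain from $Q_0$ to $Q$. If $\lambda=0$, skip the sampling and put $\hat V=0$.
> 4. **Elimination.** Let $\hat F(Q)=\langle\hat x_Q,\hat x_Q-z_Q\rangle+\lambda\hat V(Q)$. Eliminate $Q$ if $\hat F(Q)<\max_{\mathcal A_h}\hat F-25kr_h$. The children of the survivors form $\mathcal A_{h+1}$.

### 3.2 Theoretical Analysis

We first state the lemmas that control the estimates and the cells. We then define the complexity and prove the upper bound. All lemmas are proved in Appendix A.

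**Lemma 3.1 (Discounting).** *For $z,z'\in\mathcal Z$, $x\in\mathcal X$ and $s\in(0,1]$,*
$$W((1-s)x)\ge F(z)-E_z(x)/s-6ks,\qquad E_z(x)\le2E_{z'}(x)+2|z-z'|^2.$$

Taking $x=p(z)$ and $s\to0$ shows that $F\le W^*$. Hence $D:=W^*-F$ is a Lipschitz function on $\mathcal Z$ with minimum zero.

**Lemma 3.2 (Tracking).** *If $n_h\le T$, the expected regret of `Track`$(z,h)$ is at most $n_h(D(z)+3kr_h)$. With probability at least $1-T^{-2}$, its output satisfies $E_z(\hat x)\le r_h^2$.*

We say that a *failure* occurs if a call to `Track` violates the last inequality, or if a surplus estimate has $\lambda|\hat V(Q)-V(x_Q)+V(x_{Q_0})|>r_h$.

**Lemma 3.3 (High Probability Event).** *With probability at least $1-3/T$, no failure occurs.*

**Lemma 3.4 (Quality of Cells).** *Put $\varepsilon_h=100kr_h$, and suppose that no failure precedes phase $h$.*

1. *We have $D\le\varepsilon_h$ on every active cell, and $kr_Q\le D+\varepsilon_h\le200kr_Q$ on every leaf $Q$.*
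2. *If local exploration also ends without failure, then $\Delta(x_Q)\lesssim r_Q$ for every leaf. Moreover, $\Delta\lesssim r_e$ on $[x_Q,x_{Q'}]$ for every edge $e=(Q,Q')$.*

**Definition 3.5 (Complexity).** Let $f$ be a Lipschitz function with minimum zero on $\Omega\in\{\mathcal X,\mathcal Z\}$. For $\varepsilon>0$, define
$$\rho_\varepsilon(z,z')=\inf\int\sqrt{f+\varepsilon}\;ds,$$
where the infimum is over rectifiable paths in $\Omega$ from $z$ to $z'$. Let $\operatorname{sep}(S)$ be the least $\rho_\varepsilon$-distance between distinct points of $S$, or zero if $|S|=1$. Set
$$\mathcal C_f(\varepsilon)=\sup_S\,|S|\left(\frac1\varepsilon+\frac{\lambda^2\operatorname{sep}(S)^2}{\varepsilon^2}\right),\qquad\Psi_T(f)=\sup_{\varepsilon>0}\min\{\varepsilon T,\mathcal C_f(\varepsilon)\},$$
where $S$ ranges over the non-empty $\varepsilon$-separated subsets of $\{f\le\varepsilon\}$. The complexity of an economy is $\Psi_T(\nu)=\Psi_T(D)$.

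The first term of $\mathcal C_f$ is the familiar cost of testing each near-optimal point. The second is the cost of comparing their surpluses. Since $|S|\lesssim1+\varepsilon^{-k}$ and $\operatorname{sep}(S)^2\lesssim1+\varepsilon$, we have
$$1\le\varepsilon\,\mathcal C_f(\varepsilon)\lesssim1+\varepsilon^{-k-1},\tag{4}$$
with constants that also depend on the Lipschitz constant of $f$. In particular, $\Psi_T\ge\sqrt T$.

**Lemma 3.6 (Cost of a Phase).** *If no failure precedes phase $h$, then*
$$|\mathcal A_h|n_hr_h+K_h\lesssim\mathcal C_D(\varepsilon_h)\log^3T.$$

**Theorem 3.7 (Regret Upper Bound).** *For every economy $\nu$ and every $\lambda\in[0,1]$, `PLE` satisfies*
$$R_T(\nu)\lesssim\Psi_T(\nu)\log^4T.$$

*Proof.* By Lemma 3.3, steps that begin after a failure contribute at most $2kT\cdot3/T=6k$. We bound the conditional expected regret of each step that begins before any failure.

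Consider step 1 of phase $h$. If it is carried out, it uses $|\mathcal A_h|n_h\le T$ rounds, at an average expected cost $O(r_h)$ by Lemmas 3.2 and 3.4. If the algorithm commits instead, at most $\min\{T,|\mathcal A_h|n_h\}$ rounds remain. Each costs $O(r_h)$, by Lemma 3.4 for phase $h-1$, or trivially when $h=1$. In both cases the regret is
$$O\big(\min\{r_hT,|\mathcal A_h|n_hr_h\}\big).$$

Now consider steps 2 and 3. If $K_h\le r_hT$, global exploration costs $O(K_h)$ by Lemma 3.4. Otherwise the algorithm commits and pays $O(r_hT)$. In both cases the regret is $O(\min\{r_hT,K_h\})$.

By Lemma 3.6, phase $h$ therefore contributes at most a constant times
$$\min\{\varepsilon_hT,\mathcal C_D(\varepsilon_h)\}\log^3T\le\Psi_T(\nu)\log^3T.$$
Completing phase $h$ takes at least $4^h$ rounds, so there are $O(\log T)$ phases. ∎

### 3.3 A Matching Lower Bound

Fix an $a$-regular demand $G$ and a tolerance $\gamma\in(0,a/2]$. Constants in this subsection may depend on $k$, $a$ and $\gamma$.

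We first realise a given mean demand by an economy. Let $G'=-\nabla V'$ take values in $[a/2,1-a/2]^k$, with $V'$ convex. Let $\xi$ have independent coordinates with density $(2/a)\cos^2(\pi s/a)$ on $[-a/2,a/2]$. Give consumer $\xi$ the utility
$$u(y)=\min_{x\in\mathcal X}\{V'(x)+\langle x,y-\xi\rangle\},\qquad y\in[0,1]^k.$$
Then $u(y)-\langle x,y\rangle\le V'(x)-\langle x,\xi\rangle$, with equality at $y=G'(x)+\xi$. We let the consumer buy this bundle and call the resulting economy $\nu[G']$.

**Lemma 3.8 (Change of Coordinates).** *Put $K_1=1+1/a$.*

1. *For $\varepsilon<a$, the map $x\mapsto x-G(x)$ sends $\{\Delta\le\varepsilon\}$ onto $\{D\le\varepsilon\}$, and $\mathcal C_D(\varepsilon)\lesssim\mathcal C_\Delta(K_1\varepsilon)$.*
2. *We have $\Psi_T(D)\asymp\Psi_T(\Delta)$.*
3. *If $\Delta'$ is the gap of an $(a/4)$-regular demand and $\Delta'+\varepsilon\asymp\Delta+\varepsilon$, then $\Psi_T(\Delta')\lesssim\varepsilon T+\Psi_T(\Delta)$.*

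**Lemma 3.9 (Hidden Alternatives).** *There are constants $M_0,K_0,c_0>0$ with the following property. If $\eta\,\mathcal C_\Delta(\eta)\ge M_0$, there exist $m\ge2$ disjoint sets $U_i\subset\mathcal X$, a number $\beta>0$ with $m/\beta\ge c_0\mathcal C_\Delta(\eta)$, and $(a/4)$-regular demands $G_i$ with gaps $\Delta_i$, such that:*

1. *$G_i-G$ is bounded by $\gamma$ and $\gamma$-Lipschitz, and $|G_i-G|^2\le\beta(\Delta+\eta)\mathbf 1_{U_i}$;*
2. *$\Delta_i+\eta\asymp\Delta+\eta$ on $\mathcal X$, and $\Delta_i\ge\eta$ outside $U_i$;*
3. *for every $\theta\in(0,1]$, at most $\max\{1,K_0\theta m\,\mathcal C_\Delta(\theta\eta)/\mathcal C_\Delta(\eta)\}$ of the sets $U_i$ meet $\{\Delta\le\theta\eta\}$.*

**Lemma 3.10 (Indistinguishability).** *In the setting of Lemma 3.9, fix a policy and put*
$$T_i=\sum_{t\le T}\mathbf 1_{U_i}(x_t),\qquad H_i=\sum_{t\le T}(\Delta(x_t)+\eta)\mathbf 1_{U_i}(x_t).$$
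*There is a constant $c_2>0$ such that, if the event $\{H_i\le c_2/\beta,\ T_i\le T/2\}$ has probability at least $1/4$ under $\nu[G]$, then $R_T(\nu[G_i])\ge\eta T/16$.*

**Theorem 3.11 (Local Lower Bound).** *There are constants $c,C_0>0$, depending only on $k,a,\gamma$, with the following property. Let $\nu=\nu[G]$ satisfy $\Psi_T(\nu)\ge C_0\sqrt T$, and let $\varepsilon_*$ be any scale with $\min\{\varepsilon_*T,\mathcal C_D(\varepsilon_*)\}\ge\Psi_T(\nu)/2$. Then every policy satisfies at least one of the following.*

1. *$R_T(\nu)\ge c\,\Psi_T(\nu)$.*
2. *There is an $(a/4)$-regular $G'$, with $G'-G$ bounded by $\gamma$ and $\gamma$-Lipschitz and with gap $\Delta'$ satisfying $\Delta'+\varepsilon_*\asymp\Delta+\varepsilon_*$, such that*
$$R_T(\nu[G'])\ge c\,\varepsilon_*T\gtrsim\max\{\Psi_T(\nu),\Psi_T(\nu[G'])\}.$$

*Proof.* Write $\mathcal C=\mathcal C_\Delta$, $\Psi=\Psi_T(\Delta)$ and $R=R_T(\nu)$. Probabilities are taken under $\nu$, and $C_0$ is chosen last.

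Since $\varepsilon_*\mathcal C_D(\varepsilon_*)\ge C_0^2/4$, inequality (4) forces $\varepsilon_*<a$. Put $\varepsilon=K_1\varepsilon_*$. By Lemma 3.8, there is a constant $c_1>0$ with
$$\min\{\varepsilon T,\mathcal C(\varepsilon)\}\ge c_1\Psi.$$
Hence both $\varepsilon^2T$ and $\varepsilon\,\mathcal C(\varepsilon)$ are $\gtrsim C_0^2$. Set
$$c_3=c_0c_2,\qquad K=\max\{1,8/c_3\},\qquad\theta=\min\{1,c_1/(2KK_0)\}.$$

*Case 1: $\mathcal C(\theta\varepsilon)\ge K\theta\varepsilon T$.* Take $\eta=\theta\varepsilon$. Then $\eta\,\mathcal C(\eta)\ge\theta^2\varepsilon^2T\ge M_0$, so Lemma 3.9 applies. If $R>\eta T$, the first conclusion holds. Otherwise $\sum_i\mathbb EH_i\le2\eta T$, and Markov's inequality gives
$$\frac1m\sum_i\mathbb P(H_i>c_2/\beta)\le\frac{2\eta T}{c_3\mathcal C(\eta)}\le\frac14.$$
At most one index has $T_i>T/2$, so the average of $\mathbb P(T_i>T/2)$ is at most $1/2$. Some $i$ therefore satisfies the hypothesis of Lemma 3.10.

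*Case 2: $\mathcal C(\theta\varepsilon)<K\theta\varepsilon T$.* The definition of $\Psi$ gives $\mathcal C(\theta\varepsilon)\le K\Psi\le K\mathcal C(\varepsilon)/c_1$. Apply Lemma 3.9 with $\eta=\varepsilon$. By its third part, there is a set $I$ of at least $m/2$ indices such that $\Delta>\theta\varepsilon$ throughout $U_i$. On these sets $\Delta+\varepsilon\le2\Delta/\theta$. Hence
$$\frac1{|I|}\sum_{i\in I}\mathbb P(H_i>c_2/\beta)\le\frac{4R}{\theta c_3\mathcal C(\varepsilon)},\qquad\mathbb P(T_i>T/2)\le\frac{2R}{\theta\varepsilon T}\quad(i\in I).$$
If either right-hand side exceeds $1/4$, then $R\gtrsim\Psi$ and the first conclusion holds. Otherwise some $i$ again satisfies the hypothesis of Lemma 3.10.

Thus, when the first conclusion fails, some $G'=G_i$ has regret at least $\eta T/16$, where $\eta\asymp\varepsilon_*$. Lemma 3.9 gives its closeness to $G$. Finally, $\Psi_T(\nu)\le2\varepsilon_*T$, and Lemma 3.8 gives $\Psi_T(\nu[G'])\lesssim\varepsilon_*T$. ∎

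Together, the two theorems show that no policy improves on `PLE` by more than a factor $O(\log^4T)$ at both $\nu[G]$ and all these neighbours. This holds even for a policy designed with knowledge of $G$. When the condition $\Psi_T\ge C_0\sqrt T$ fails, `PLE` already has regret $\widetilde O(\sqrt T)$.

## 4 Examples

We now evaluate the complexity on standard classes. Let $\mathcal E(d,N)$ contain the economies in which, for every $\varepsilon\in(0,1]$, each $\varepsilon$-separated subset of $\{D\le\varepsilon\}$ has at most $N\varepsilon^{-d}$ points. For regular demand, Lemma 3.8 shows that this is, up to constants, the usual near-optimality condition on $W$. The case $d=0$ describes welfare with at most about $N$ sharp peaks.

**Corollary 4.1 (Minimax Rates).** *Fix $k$ and $\lambda\in(0,1)$.*

1. *For $d\in[0,k]$ and any sufficiently large fixed $N$, the minimax regret over $\mathcal E(d,N)$ is*
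$$\widetilde\Theta\big(T^{\max\{2/3,\,(d+1)/(d+2)\}}\big).$$
2. *There is a constant $N_0$ such that, uniformly over $N_0\le N\le T^{k/(k+2)}$, the minimax regret over $\mathcal E(0,N)$ is*
$$\widetilde\Theta\big(\sqrt{NT}+N^{(1/3-1/k)_+}T^{2/3}\big).$$

*`PLE` attains both rates without knowing $d$ or $N$.*

*Proof.* **Upper bounds.** By (4), it suffices to consider $\varepsilon\le1$. Let $S\subset\{D\le\varepsilon\}$ have least pairwise distance $r\ge\varepsilon$. The segment joining a closest pair gives $\operatorname{sep}(S)^2\lesssim r^3$. As $S$ is an $r$-separated subset of $\{D\le r\}$,
$$|S|\operatorname{sep}(S)^2\lesssim\min\{r^{3-k},Nr^{3-d}\}.$$
For fixed $N$, this yields $\mathcal C_D(\varepsilon)\lesssim\varepsilon^{-d-1}+\varepsilon^{-2}$. For $d=0$, it yields $\mathcal C_D(\varepsilon)\lesssim N/\varepsilon+N^{(1-3/k)_+}/\varepsilon^2$. Theorem 3.7 gives both upper bounds.

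**A family of economies.** Constants may now depend on $\lambda$ and $d$. Let $A\subset[1/4,3/4]$ be closed and contain both endpoints. Let $\tau(s)=\operatorname{dist}(s,A)$ on this interval, and $\tau=0$ elsewhere. Let $\kappa(s)$ equal $1$, $1/s$ and $2$ to the left of, on, and to the right of the interval. Define
$$q_0(s)=\tfrac12\exp\Big(-(1-\lambda)\int_0^s\kappa\Big),\qquad q(s)=q_0(s)-c'\,s^{\lambda-1}\int_0^st^{-\lambda}\tau'(t)\,dt.$$
The correction vanishes on $[0,1/4]$ and is $O(c')$-Lipschitz. The one-good welfare $w(s)=sq(s)-\lambda\int_0^sq$ satisfies, almost everywhere,
$$w'=(1-\lambda)q_0\,(1-s\kappa)-c'\tau'.$$
Hence $\max w-w\asymp\operatorname{dist}(\cdot,A)$. For a small constant $c'$, the demand $G(x)=(q(x_1),\dots,q(x_k))$ is $a$-regular with $a$ independent of $A$, and
$$\Delta\asymp\operatorname{dist}(\cdot,A^k).$$

The alternatives in Theorem 3.11 change $W$ by an $O(\gamma)$-Lipschitz function. For small $\gamma$, comparing $x$ with its nearest point of $A^k$ shows that their gaps remain $\gtrsim\operatorname{dist}(\cdot,A^k)$. By Lemma 3.8, the $\varepsilon$-separated subsets of their near-optimal sets in $\mathcal Z$ have size at most a constant times the $\varepsilon$-covering number of $A^k$.

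**Lower bounds.** Let $A$ consist of $m\ge2$ equally spaced points, with spacing $b\asymp1/m$. A path between distinct points of $A^k$ crosses the annulus of radii $b/4$ and $b/2$ around its start, where $\Delta\gtrsim b$. So, for $\varepsilon\le b$,
$$\mathcal C_\Delta(\varepsilon)\gtrsim m^k/\varepsilon+m^{k-3}/\varepsilon^2.$$
When $m^{k+2}\le T$, this gives $\Psi_T\gtrsim\sqrt{m^kT}+m^{(k-3)/3}T^{2/3}$. The economy and its alternatives belong to $\mathcal E(0,O(m^k))$. Applying Theorem 3.11 with $m=2$ and with $m^k\asymp N$ proves part 2, as well as the $T^{2/3}$ bound in part 1.

For $d>0$, take $A$ to be a self-similar Cantor set of dimension $d/k$, or the whole interval if $d=k$. The packing and covering numbers of $A^k$ are of order $\varepsilon^{-d}$. Thus $\Psi_T\gtrsim T^{(d+1)/(d+2)}$, and Theorem 3.11 completes the proof. ∎

Every economy belongs to $\mathcal E(k,N)$ for some constant $N$ depending only on $k$. The worst-case exponent $(k+1)/(k+2)$ is therefore that of an ordinary Lipschitz bandit, and it hides the cost of unobserved surplus entirely. The cost appears in simpler economies. With $N$ sharp peaks, Theorem 3.7 gives $\widetilde O(\sqrt{NT})$ for revenue alone. Any fixed $\lambda\in(0,1)$ adds the term $N^{(1/3-1/k)_+}T^{2/3}$.

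## 5 Conclusion

We have characterised the regret of learning commodity taxes through the number of near-optimal policies and their separation in the metric $\sqrt{\Delta+\varepsilon}\,ds$. A single algorithm attains the resulting bound, because its record of eliminated cells approximates this metric well enough to plan each comparison.

The bounds differ by a factor $\log^4T$, and we have not optimised the dependence on $k$. The lower bound concerns regular mean demands, realised by a particular population of consumers. An exact description for degenerate demand, or for a prescribed distribution of consumers, remains open.

## A Supplementary Proofs

### A.1 Proof of Lemma 3.1

Write $p=p(z)$, $g=g(z)$ and $x_s=(1-s)x$. By (1) and (3),
$$s\langle G(x_s),x\rangle\ge V(x_s)-V(x)=B_z(x_s)-B_z(x)+s\langle g,x\rangle\ge s\langle g,x\rangle-B_z(x).$$
Also $V(x_s)\ge V(x)$ and $\langle G(x_s),x-x_s\rangle\le ks$. Therefore
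$$W(x_s)\ge\langle g,x\rangle+\lambda V(x)-\frac{B_z(x)}s-ks\ge F(z)-3\sqrt k\,|x-p|-\frac{B_z(x)}s-ks.$$
The first claim follows from $3\sqrt k\,|x-p|\le|x-p|^2/(2s)+9ks/2$.

The objectives defining $p(z)$ and $p(z')$ differ by an affine function with slope $z'-z$. Hence
$$E_z(x)\le E_{z'}(x)+|x-p|\,|z-z'|\le E_{z'}(x)+\tfrac12E_z(x)+|z-z'|^2,$$
which is the second claim. ∎

### A.2 Proof of Lemma 3.2

Write $n=n_h$, $r=r_h$, $p=p(z)$, $g=g(z)$ and $\phi_t(x)=\frac12|x-z-y_t|^2$. The point $x_{t+1}$ minimises $\sum_{i\le t}\phi_i$ over $\mathcal X$. By induction, $\sum_t\phi_t(x_{t+1})\le\sum_t\phi_t(x)$ for every $x\in\mathcal X$. Since $|\nabla\phi_t|\le2\sqrt k$ and $|x_{t+1}-x_t|\le\sqrt k/t$,
$$\sum_{t\le n}\big(\phi_t(x_t)-\phi_t(x)\big)\le2k(1+\log n)\le4k\log T.$$

Take $x=(1-s)p$ with $s\in[0,1]$. The summand then equals
$$\langle g-y_t,x_t-p\rangle+\tfrac12|x_t-p|^2+s\langle g-y_t,p\rangle-\tfrac12s^2|p|^2.$$
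By (1), $B_z(x_t)\le\langle g-G(x_t),x_t-p\rangle$. With the martingale differences $\zeta_t=\langle y_t-G(x_t),x_t-p\rangle$, we obtain
$$\sum_tE_z(x_t)+s\sum_t\langle g-y_t,p\rangle\le4k\log T+\sum_t\zeta_t+\tfrac12nks^2.\tag{5}$$

*Accuracy.* Given the past, $\zeta_t$ lies in an interval of squared length at most $k|x_t-p|^2\le2kE_z(x_t)$. By Hoeffding's lemma, the process $\exp\big(\frac2k\sum_t\zeta_t-\frac1k\sum_tE_z(x_t)\big)$ is a supermartingale. So, with probability at least $1-T^{-2}$,
$$\sum_t\zeta_t\le\tfrac12\sum_tE_z(x_t)+k\log T.$$
On this event, (5) with $s=0$ gives $\sum_tE_z(x_t)\le10k\log T\le nr^2$. Convexity yields $E_z(\hat x)\le r^2$.

*Regret.* We have
$$F(z)-W(x_t)\le\langle g-G(x_t),p\rangle+2\sqrt k\,|x_t-p|\le\langle g-G(x_t),p\rangle+\frac{E_z(x_t)}r+2kr.$$
Sum over $t$, take expectations and apply (5) with $s=r$. The total is at most $4k\log T/r+\frac52knr\le3knr$. ∎

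### A.3 Proof of Lemma 3.3

There are at most $T$ calls to `Track`, so the probability that one fails is at most $1/T$.

Condition on the history before a global exploration step, and suppose that no call has failed. Then $|\hat x_Q-p(z_Q)|\le\sqrt2\,r_Q$ for every leaf. For an edge $e=(Q,Q')$ we have $|z_Q-z_{Q'}|\le2\sqrt k\,r_e$, and hence $|\hat x_Q-\hat x_{Q'}|\le5\sqrt k\,r_e$. It follows that $\|x_Q-x_{Q'}\|_1\le6kr_e$.

Each sample on $e$ thus lies in an interval of length $6kr_e$, and by (2) it has mean $V(x_{Q'})-V(x_Q)$. For $\lambda>0$, a link of length $\ell=\sum_er_e^{3/2}$ satisfies
$$\lambda^2\sum_e\frac{(6kr_e)^2}{n_e}\le\frac{r_h^2}{J\log T}.$$
Each estimate $\hat V(Q)$ uses at most $J$ links, with independent samples. By Hoeffding's inequality it fails with probability at most $2T^{-2}$. There is at most one estimate per call to `Track`, so a union bound finishes the proof. ∎

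### A.4 Proof of Lemma 3.4

Consider a phase $j$ completed without failure, and let $Q\in\mathcal A_j$. Then
$$\big|\langle\hat x_Q,\hat x_Q-z_Q\rangle-\langle p(z_Q),g(z_Q)\rangle\big|\le3\sqrt{2k}\,r_j,$$
$$|V(x_Q)-V(p(z_Q))|\le(\sqrt{2k}+k)r_j.$$
The surplus estimate adds an error of at most $r_j$, and $|F-F(z_Q)|\le4kr_j$ on $Q$. Therefore
$$|\hat F(Q)+\lambda V(x_{Q_0})-F(z)|\le12kr_j\qquad(z\in Q).$$

An eliminated cell consequently has $D>(25-24)kr_j$ throughout. In particular, a cell containing a maximiser of $F$ always survives. Comparing with that cell shows that every survivor has $D\le(25+24)kr_j\le\varepsilon_{j+1}$. Initially $D\le8k\le\varepsilon_1$.

Thus every leaf of phase $h$ has $D\le100kr_Q$, and every eliminated leaf has $D>kr_Q$. Part 1 follows. It implies that intersecting leaves have half-sides within a factor $200$ of each other.

For part 2, Lemma 3.1 gives $\Delta(x_Q)\le D(z_Q)+(1+6k)r_Q\lesssim r_Q$. Now take an edge with $r_e=r_Q\ge r_{Q'}$. Every point of $[x_Q,x_{Q'}]$ has the form $(1-s)x$, with $s\in[r_e/200,r_e]$ and $x\in[\hat x_Q,\hat x_{Q'}]$. The second inequality of Lemma 3.1 and convexity give $E_{z_Q}(x)\le10kr_e^2$. The first then gives $\Delta((1-s)x)\lesssim r_e$. ∎

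### A.5 Proof of Lemma 3.6

We begin with a thinning property. Let $f$ be $L$-Lipschitz, and let $S\subset\{f\le\varepsilon\}$ be $\theta\varepsilon$-separated. Then
$$|S|\big(\varepsilon^{-1}+\lambda^2\operatorname{sep}(S)^2\varepsilon^{-2}\big)\lesssim\mathcal C_f(\varepsilon),\tag{6}$$
with a constant depending on $k$, $L$ and $\theta$.

Indeed, a maximal $\varepsilon$-separated subset $S'\subset S$ has $|S'|\gtrsim|S|$. If $|S'|\ge2$, then $\operatorname{sep}(S')\ge\operatorname{sep}(S)$ and (6) follows. Otherwise $|S|\lesssim1$, and $S$ is either a singleton or contains two points at distance less than $\varepsilon$. The segment between such points gives $\operatorname{sep}(S)^2\le\operatorname{diam}(\Omega)^2(2+L)\varepsilon$. The left side of (6) is then $O(1/\varepsilon)$, as required.

Next we show that distinct active cells satisfy
$$\ell_h(Q,Q')\lesssim\rho_{\varepsilon_h}(z_Q,z_{Q'}).\tag{7}$$
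Put $\delta=D+\varepsilon_h$ and $L=4\sqrt k$. Cut any path from $z_Q$ to $z_{Q'}$ into consecutive pieces. A piece starting at $z_i$ has arc length $\delta(z_i)/(2L)$, except that the last may be shorter. On each piece $\delta\asymp\delta(z_i)$, so a full piece contributes $\gtrsim\delta(z_i)^{3/2}$ to $\int\sqrt\delta\,ds$.

By Lemma 3.4, all leaves meeting a piece have half-side of order $\delta(z_i)$. By volume there are $O(1)$ of them. They form a connected subgraph, because they are closed and cover the piece. Its diameter is therefore $O(\delta(z_i)^{3/2})$, and consecutive pieces share a leaf.

The last piece ends in an active cell, so it costs $O(r_h^{3/2})$. The whole path has $\int\sqrt\delta\,ds\ge2r_h\sqrt{\varepsilon_h}$, which absorbs this cost. Summing over the pieces proves (7).

By (7), every link has length $O(1)$, and $J\lesssim h\lesssim\log T$. The centres of the active cells are $2r_h$-separated and lie in $\{D\le\varepsilon_h\}$. So (6) gives $|\mathcal A_h|/r_h\lesssim\mathcal C_D(\varepsilon_h)$, which bounds $|\mathcal A_h|n_hr_h$.

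There are at most $|\mathcal N_{j-1}|$ links of level $j$. Each is at most twice as long as the least $\ell_h$-distance within $\mathcal N_{j-1}$. Applying (7) and (6) to the centres of $\mathcal N_{j-1}$ gives
$$\frac{\lambda^2}{r_h^2}\sum_{\text{links of level }j}\ell^2\lesssim\mathcal C_D(\varepsilon_h).$$
Rounding up the numbers $n_e$ adds at most $\sum_er_e\le\ell/\sqrt{r_h}\lesssim1/r_h$ per link. There are fewer than $|\mathcal A_h|$ links, so
$$K_h\lesssim J^2\log T\;\mathcal C_D(\varepsilon_h)+|\mathcal A_h|/r_h\lesssim\mathcal C_D(\varepsilon_h)\log^3T.\qquad∎$$

### A.6 Proof of Lemma 3.8

We use a general comparison. Let $f$ and $f'$ be as in Definition 3.5, on $\Omega$ and $\Omega'$, and let $K\ge1$. Suppose that $\psi:\Omega'\to\Omega$ is $K$-Lipschitz, that $f\circ\psi\le K(f'+\varepsilon)$, and that every point of $\{f\le\varepsilon\}$ has a preimage in $\{f'\le K\varepsilon\}$. Then
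$$\mathcal C_f(\varepsilon)\lesssim\mathcal C_{f'}(K\varepsilon),\tag{8}$$
with a constant depending on $k$, $K$ and the Lipschitz constant of $f'$.

To see this, take an $\varepsilon$-separated set $S\subset\{f\le\varepsilon\}$ and choose a set $S'$ of such preimages. It is $(\varepsilon/K)$-separated. Mapping paths through $\psi$ gives $\operatorname{sep}(S)\le K\sqrt{2K}\operatorname{sep}(S')$, where the right side is computed for $f'$ at scale $K\varepsilon$. Now apply (6).

For regular demand $W$ is Lipschitz, so Lemma 3.1 with $s\to0$ gives $\Delta\circ p\le D$. Recall also that $D(x-G(x))=\Delta(x)$. Taking $\psi=p$ in (8) yields $\mathcal C_\Delta(\varepsilon)\lesssim\mathcal C_D(\varepsilon)$.

If $D(z)\le\varepsilon<a$, then $p(z)$ is interior, and its first-order condition reads $z=p(z)-G(p(z))$. Taking $\psi(x)=x-G(x)$ in (8) proves part 1. By (4), scales $\varepsilon\ge a$ contribute only $O(1)$ to $\Psi_T(D)$, so part 2 follows.

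For part 3, apply (8) with the identity map at every scale $\varepsilon'\ge\varepsilon$. Smaller scales contribute at most $\varepsilon T$. ∎

### A.7 Proof of Lemma 3.9

Let $L\lesssim1$ be a Lipschitz constant of $\Delta$. Put $\delta=\Delta+\eta$, and let $\rho=\rho_\eta$ be the path metric for $\Delta$. We choose a large constant $M\ge1$ first and $M_0$ afterwards. By (4), we may assume that $\eta$ is as small as needed.

**Perturbations.** Replacing $V$ by $V+P-P(0)$ changes demand to $G-\nabla P$. Up to an additive constant, it changes welfare by
$$\omega=\lambda P-\langle x,\nabla P\rangle.$$
Given $x_0$ with $\Delta(x_0)\le\eta$, we construct a smooth $P$, supported in a set $U$, such that
$$|\nabla P|\le\gamma,\qquad\|\nabla^2P\|\le\gamma,\qquad\omega(x_0)=2\eta,\qquad|\omega|\le\Delta/2+O(\eta).\tag{9}$$

Under (9), the new gap is $\max(\omega-\Delta)+\Delta-\omega$, and the maximum lies between $\eta$ and $O(\eta)$. This gives property 2. As $\gamma\le a/2$ and $\eta$ is small, the new surplus is convex and the new demand is $(a/4)$-regular.

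**Raising revenue.** Since $\Delta(0)\ge a$, we have $|x_0|\ge a/(2L)$. Fix a smooth $\chi$ supported in the open unit ball, with $\chi(0)=1$. Let
$$P(x)=-2\eta\,\frac{\langle x_0,x-x_0\rangle}{|x_0|^2}\,\chi\Big(\frac{x-x_0}{M\eta}\Big),\qquad U=\{x\in\mathcal X:|x-x_0|<M\eta\}.$$
Then $\omega(x_0)=2\eta$, $|P|+|\nabla P|\lesssim\eta$ and $\|\nabla^2P\|\lesssim1/M$, with constants independent of $M$. So (9) holds, and $|\nabla P|^2\le\beta\delta$ with $\beta\asymp\eta$.

**Raising surplus.** Suppose that $\lambda\sigma\ge M\sqrt\eta$, which implies $\sigma\ge\eta^{3/2}$. Let
$$U=\{x:\rho(x,x_0)<\sigma\},\qquad\varphi_0(x)=\min\{1,(2-3\rho(x,x_0)/\sigma)_+\}.$$
We smooth $\varphi_0$ at the local scale $\delta$, using a Whitney partition of unity.

Put $\alpha=1/(16(L+3))$. Take a maximal family of disjoint balls with centres $w_j\in\mathcal X$ and radii $\alpha\delta_j/8$, where $\delta_j=\delta(w_j)$. Since $\delta$ is $L$-Lipschitz, the concentric balls of radii $\alpha\delta_j/2$ cover $\mathcal X$. On the concentric ball $\mathcal B_j$ of radius $\alpha\delta_j$ we have $\delta_j/2\le\delta\le3\delta_j/2$. By volume, the balls $\mathcal B_j$ have bounded overlap.

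Normalising rescaled bump functions now gives smooth $\chi_j\ge0$, supported in $\mathcal B_j$ and summing to one on $\mathcal X$, with $\|\nabla^i\chi_j\|\lesssim\delta_j^{-i}$ for $i=1,2$. Define
$$\varphi=\sum_j\varphi_0(w_j)\chi_j,\qquad P=2\eta\varphi/\lambda.$$
For $x\in\mathcal B_j\cap\mathcal X$, the segment to $w_j$ gives $\rho(x,w_j)\le2\alpha\delta_j^{3/2}$. This has three consequences.

- *Support.* The function $\delta^{3/2}$ is $(3L/2)$-Lipschitz with respect to $\rho$. If $\varphi_0(w_j)>0$, then $\delta_j^{3/2}\le(2\eta)^{3/2}+L\sigma\le(L+3)\sigma$. Hence $\mathcal B_j\cap\mathcal X\subset U$, and $P$ is supported in $U$.
- *Value at $x_0$.* If $x_0\in\mathcal B_j$, then $\delta_j\le4\eta$ and $\rho(x_0,w_j)\le16\alpha\eta^{3/2}\le\sigma/3$. Thus $\varphi=1$ near $x_0$, and $\omega(x_0)=2\eta$.
- *Derivatives.* For $i=1,2$ we have $\nabla^i\varphi(x)=\sum_j(\varphi_0(w_j)-\varphi_0(x))\nabla^i\chi_j(x)$, whose norm is $O(\delta^{3/2-i}/\sigma)$.

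Therefore, with constants independent of $M$,
$$|\nabla P|\lesssim\frac{\eta\sqrt\delta}{\lambda\sigma}\le\frac\delta M,\qquad\|\nabla^2P\|\lesssim\frac\eta{\lambda\sigma\sqrt\delta}\le\frac1M.$$
So (9) holds for large $M$, and $|\nabla P|^2\le\beta\delta$ with $\beta\asymp\eta^2/(\lambda\sigma)^2$.

**Choosing the alternatives.** Take a set $S$ that attains at least half of $\mathcal C_\Delta(\eta)$, and put $s=\operatorname{sep}(S)$. In each case below, $m_\theta$ denotes the number of sets $U_i$ that meet $\{\Delta\le\theta\eta\}$.

*Case $\lambda s<3M\sqrt\eta$.* Raise revenue separately at each point of a maximal $3M\eta$-separated subset of $S$. This gives $m\gtrsim|S|\gtrsim\eta\,\mathcal C_\Delta(\eta)$ alternatives with disjoint sets $U_i$. Hence $m\ge2$ for large $M_0$, and $m/\beta\gtrsim\mathcal C_\Delta(\eta)$. Points of different sets $U_i$ are $\eta$-separated, so
$$\mathcal C_\Delta(\theta\eta)\ge\frac{m_\theta}{\theta\eta}\gtrsim\frac{m_\theta}{\theta m}\,\mathcal C_\Delta(\eta).$$

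*Case $\lambda s\ge3M\sqrt\eta$.* Here $m=|S|\ge2$. Raise surplus separately at each point of $S$, with $\sigma=s/3$. Then
$$\mathcal C_\Delta(\eta)\le4m\lambda^2s^2/\eta^2\lesssim m/\beta.$$
Points of different sets $U_i$ have $\rho$-distance at least $s/3\ge\sqrt\eta$. Those lying in $\{\Delta\le\eta\}$ are also $\eta$-separated, since otherwise their $\rho$-distance would be $O(\eta^{3/2})$. Moreover, $\rho_{\theta\eta}\ge\sqrt\theta\,\rho$. If $m_\theta\ge2$, it follows that
$$\mathcal C_\Delta(\theta\eta)\ge\frac{m_\theta\lambda^2s^2}{9\theta\eta^2}\gtrsim\frac{m_\theta}{\theta m}\,\mathcal C_\Delta(\eta).$$

In both cases the last display gives property 3. ∎

### A.8 Proof of Lemma 3.10

The square root of the density of $\xi$ is Lipschitz and compactly supported. At tax $x$, the observation laws under $\nu[G]$ and $\nu[G_i]$ therefore have Hellinger affinity $1-\iota(x)$, where
$$\iota(x)\le C|G_i(x)-G(x)|^2\le C\beta(\Delta(x)+\eta)\mathbf 1_{U_i}(x)$$
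for a constant $C$. Set $c_2=1/(128C)$.

Fix the random seed of the policy. Stop the interaction just before any round that would take the running value of $H_i$ above $c_2/\beta$. Every stopped history then has $\sum_t\iota(x_t)\le1/128$.

Integrate out the observations from last to first, using $(1-b)(1-b')\ge1-b-b'$ for $b,b'\in[0,1]$. This shows that the two laws of the stopped history have affinity at least $1-1/128$. Their total variation distance is thus at most $\sqrt{2/128}=1/8$, and this bound survives averaging over the seed.

The event $\{H_i\le c_2/\beta,\ T_i\le T/2\}$ is determined by the stopped history. It therefore has probability at least $1/8$ under $\nu[G_i]$. On this event at least $T/2$ rounds are spent outside $U_i$, where $\Delta_i\ge\eta$. Hence $R_T(\nu[G_i])\ge\eta T/16$. ∎
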